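# ORDER COMPLETENESS AND THE EXISTENCE OF LINEAR MINORANTS

Claude

*Autonomous unpublished manuscript*

## Abstract.

We prove that a vector lattice is order complete as soon as every sublinear operator into it has at least one linear minorant. A separable Banach space with a closed normal cone has this property exactly when its decreasing positive sequences converge. By contrast, a continuous sublinear operator from a separable locally convex space into any Fréchet space with a closed normal cone has a continuous linear minorant, and among Banach domains this characterizes separability.

## Introduction.

Borwein [2] derives his Lagrange multiplier, sandwich and Fenchel theorems from a two-step argument. A sublinear operator is formed by taking infima, and a linear operator is then placed beneath it. He remarks, after his Proposition 2.4, that order completeness is essential only to the first step, since other existence results are available for the second. Such results ([3], [4], [13]) give sufficient conditions. In this note we ask what the second step actually requires.

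The classical converse to the Hahn–Banach–Kantorovich theorem ([1], [7], [12]) does not answer this question. It assumes that dominated *extensions* exist, and it uses the prescribed values to force one further value into a given gap of the order. We prescribe no values, and prove the following.

1. For a vector lattice, the existence of linear minorants for all sublinear operators already implies order completeness (Theorem 3.1). For lattices, therefore, this weakest of the separation principles implies all the others.
2. For a separable Banach space with a closed normal cone, lattice or not, the known sufficient condition of chain completeness is also necessary (Theorem 3.2).
3. For continuous operators into Fréchet spaces with closed normal cones, the obstruction is absent on separable domains and present on every nonseparable Banach domain (Proposition 2.5 and Theorem 4.2). This yields a Lagrange duality theorem without order completeness when the constraint space is separable and the perturbed programs have infima (Theorem 3.4).

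## 1.

All spaces are real and all topologies are Hausdorff. Let $Y$ be ordered by a pointed convex cone $S$. We call $Y$ *order complete* if every non-empty subset which is bounded below has an infimum, and *chain complete* if this holds for totally ordered subsets. It is *Archimedean* if $my\le w$ for $m=1,2,\dots$ implies $y\le0$. Closed cones give Archimedean orders. In a topological vector space, $S$ is *normal* if zero has a base of neighbourhoods $V$ with

$$(V-S)\cap(S-V)\subset V. \tag{1.1}$$

In a normed space this means that, for some constant $M$,

$$a\le y\le b\ \Rightarrow\ \|y\|\le M\max(\|a\|,\|b\|). \tag{1.2}$$

A *sublinear* operator $p:X\to Y$ is everywhere defined, subadditive and positively homogeneous. A map $T:X\to Y$ is a *minorant* of $p$ if $T(x)\le p(x)$ for all $x$. We say that $Y$ has the *minorant property* if every sublinear operator from any vector space into $Y$ has a linear minorant.

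A relation $H:X\to Y$ is *convex* if its graph is convex. It is *lower semi-continuous* at a point $x_0$ of its domain if every neighbourhood of every point of $H(x_0)$ meets $H(x)$ for all $x$ near $x_0$. An inequality involving a set is required of each of its members. We use three facts from [2, Proposition 2.1], none of which depends on order completeness.

(A) A convex relation is lower semi-continuous at $x_0$ if it contains a relation which is lower semi-continuous there.

(B) If $S$ is normal, a convex operator $h$ on an open convex set is continuous at $x_0$ exactly when $h+S$ is lower semi-continuous at $x_0$.

(C) If $S$ is normal, a convex operator on an open convex subset of $\mathbf R^n$ is continuous.

Finally, a *pair of chains* in $Y$ consists of a non-increasing family $(b_\xi)_{\xi<\lambda_1}$ and a non-decreasing family $(a_\eta)_{\eta<\lambda_2}$ such that

$$a_\eta\le b_\xi\qquad\text{for all }\xi,\eta. \tag{1.3}$$

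Here $\lambda_1,\lambda_2$ are non-zero limit ordinals, which may differ. An *interpolant* of the pair is a point $y$ with $a_\eta\le y\le b_\xi$ for all $\xi,\eta$.

## 2. Construction of operators and of minorants.

We first attach a sublinear operator to each pair of chains. Call a family $(P_\xi)_{\xi<\lambda}$ of partitions of a set $\Gamma$ a *separating system* if later partitions refine earlier ones and any two distinct points lie in different cells of some $P_\xi$.

**PROPOSITION 2.1.** *Let $\lambda_1,\lambda_2$ be non-zero limit ordinals and let $C$ be a non-empty set. There is a set $\Gamma$, with separating systems $(P_\xi)_{\xi<\lambda_1}$ and $(Q_\eta)_{\eta<\lambda_2}$, such that every map $\Gamma\to C$ has a fibre which satisfies both of the following:*

(i) *for each $\xi$, it has infinite intersection with some cell of $P_\xi$;*

(ii) *for each $\eta$, it has infinite intersection with some cell of $Q_\eta$.*

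PROOF. Let $\lambda$ be a non-zero limit ordinal and $\theta$ a cardinal. We claim that there are a set $\Delta$, an infinite cardinal $\kappa$ with $\theta\le\kappa<|\Delta|$, and a separating system of length $\lambda$ on $\Delta$ whose partitions have at most $\kappa$ cells each.

Choose infinite cardinals $\nu_\xi$, $\xi<\lambda$, recursively so that

$$\nu_\xi>\max\Big(\theta,\prod_{\zeta<\xi}\nu_\zeta\Big). \tag{2.1}$$

Let $\Delta$ be the cartesian product of the $\nu_\xi$ and let $\kappa=\sup\nu_\xi$. Put two points in the same cell of the $\xi$-th partition when their coordinates of index less than $\xi$ agree. This system is separating because $\lambda$ is a limit ordinal, and (2.1) bounds the number of cells by $\kappa$. The $\nu_\xi$ increase strictly, so König's inequality gives

$$\kappa\le\sum_{\xi<\lambda}\nu_\xi<\prod_{\xi<\lambda}\nu_{\xi+1}\le|\Delta|.$$

This proves the claim.

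Apply it first with $\lambda=\lambda_1$, $\theta=|C|$, and then with $\lambda=\lambda_2$, $\theta=|\Delta_1|$. We obtain

$$|C|\le\kappa_1<|\Delta_1|\le\kappa_2<|\Delta_2|. \tag{2.2}$$

Set $\Gamma=\Delta_1\times\Delta_2$. Form $P_\xi$ by dividing each row $\Delta_1\times\{\beta\}$ according to the $\xi$-th partition of $\Delta_1$. Form $Q_\eta$ by dividing each column $\{\alpha\}\times\Delta_2$ according to the $\eta$-th partition of $\Delta_2$.

Given a map $\Gamma\to C$, let $N_1$ and $N_2$ be the unions of the fibres which fail (i) and (ii) respectively. A fibre which fails (i) has at most $\kappa_1$ points in each row. As $|C|\le\kappa_1$, so has $N_1$. Likewise $N_2$ has at most $\kappa_2$ points in each column, and hence $|N_2|\le\kappa_2$. By (2.2), some row misses $N_2$, and this row contains a point outside $N_1$. The fibre through that point satisfies (i) and (ii). ∎

Let $\mathbf R^{(\Gamma)}$ be the space of finitely supported functions on $\Gamma$. Write $1_G$ for the characteristic function of $G$, and put $\sigma(x)=\sum_\gamma x(\gamma)^+$.

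**PROPOSITION 2.2.** *Let $(a_\eta),(b_\xi)$ be a pair of chains in $Y$, and let $(P_\xi)_{\xi<\lambda_1}$, $(Q_\eta)_{\eta<\lambda_2}$ be separating systems on a set $\Gamma$.*

(a) *There is a sublinear $p:\mathbf R^{(\Gamma)}\to Y$ such that, for sets $G$ of $m\ge1$ points,*

$$p(1_G)\le b_0+(m-1)b_\xi\quad\text{if $G$ lies in a cell of }P_\xi, \tag{2.3}$$

$$p(-1_G)\le -a_0-(m-1)a_\eta\quad\text{if $G$ lies in a cell of }Q_\eta. \tag{2.4}$$

(b) *If $Y$ is a Banach space and $S$ is closed and normal, then $p$ extends to a Lipschitz sublinear operator on $\ell^1(\Gamma)$.*

PROOF. (a) Define sublinear functionals

$$q_\xi(x)=\sum_{D\in P_\xi}\max_{\gamma\in D}x(\gamma)^+,\qquad r_\eta(x)=\sum_{D\in Q_\eta}\max_{\gamma\in D}(-x(\gamma))^+.$$

On a finite set, the partitions of a separating system have only finitely many distinct traces, and the last trace consists of singletons. Thus $\xi\mapsto q_\xi(x)$ is non-decreasing, takes finitely many values, and is eventually $\sigma(x)$. The same holds for $r_\eta(x)$, with final value $\sigma(-x)$. Consider the jumps

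$$\beta_\xi(x)=q_\xi(x)-\sup_{\zeta<\xi}q_\zeta(x),\qquad \alpha_\eta(x)=r_\eta(x)-\sup_{\zeta<\eta}r_\zeta(x),$$

where an empty supremum is zero. They are non-negative, and only finitely many are non-zero. Since the indices are well ordered, they sum to $\sigma(x)$ and $\sigma(-x)$ respectively. Set

$$p(x)=\sum_\xi\beta_\xi(x)\,b_\xi-\sum_\eta\alpha_\eta(x)\,a_\eta. \tag{2.5}$$

It suffices to check sublinearity on the functions supported in a fixed finite set $F$. Let $0=\xi_0<\dots<\xi_k$ be the indices at which the distinct traces of the $P_\xi$ on $F$ first occur. Define $0=\eta_0<\dots<\eta_l$ in the same way for the $Q_\eta$. If $x$ is supported in $F$, all jumps occur at these indices, and summation by parts gives

$$\begin{aligned}p(x)={}&\sum_{i<k}q_{\xi_i}(x)\,(b_{\xi_i}-b_{\xi_{i+1}})+\sum_{j<l}r_{\eta_j}(x)\,(a_{\eta_{j+1}}-a_{\eta_j})\\&+\sigma(x)\,(b_{\xi_k}-a_{\eta_l})+\Big(\sum_\gamma x(\gamma)\Big)a_{\eta_l}.\end{aligned} \tag{2.6}$$

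The last term is linear. Every other term is a sublinear functional times a fixed member of $S$. Hence $p$ is sublinear.

Suppose $G$ lies in a cell of $P_\xi$. Then $q_\zeta(1_G)=1$ for $\zeta\le\xi$, and all $r_\eta(1_G)$ vanish. So in (2.5) the point $b_0$ has weight one, and the remaining weight $m-1$ falls on indices beyond $\xi$. This proves (2.3), and (2.4) is symmetric.

(b) By (2.5), $p(x)\le\sigma(x)b_0-\sigma(-x)a_0$. Also

$$-p(x'-x)\le p(x)-p(x')\le p(x-x').$$

Now (1.2) shows that $p$ is Lipschitz for the $\ell^1$ norm. Its continuous extension is sublinear because $S$ is closed. ∎

Formula (2.5) is a vector version of the Choquet integral of a submodular set function. The count of rows and columns in Proposition 2.1 follows Sierpiński's familiar argument on decompositions of the plane.

**PROPOSITION 2.3.** *For each pair of chains in $Y$, let $p$ be the operator given by Propositions 2.1 and 2.2 with $C=Y$.*

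(a) *If $p$ has a linear minorant, then some $y$ in $Y$ satisfies*

$$a_0+(m-1)a_\eta\le my\le b_0+(m-1)b_\xi\qquad\text{for all }\xi,\eta\text{ and }m\ge1. \tag{2.7}$$

(b) *If $Y$ is Archimedean and $p$ has an affine minorant, then the pair has an interpolant.*

PROOF. (a) Let $T\le p$ be linear. Apply Proposition 2.1 to $\gamma\mapsto T(1_{\{\gamma\}})$, and let $y$ be the value taken on the resulting fibre. Given $\xi$ and $m$, this fibre contains an $m$-point subset $G$ of a cell of $P_\xi$. Since $T(1_G)=my$, (2.3) gives the right-hand inequality. The left-hand one follows in the same way from (2.4).

(b) If $T+c\le p$ with $T$ linear, then $m(T(x)-p(x))\le-c$ for every $m$, so $T\le p$. By (2.7), $m(y-b_\xi)\le b_0-b_\xi$ and $m(a_\eta-y)\le a_\eta-a_0$ for every $m$. Thus $a_\eta\le y\le b_\xi$. ∎

We turn to two ways of producing minorants. The first is known (Fel'dman [4]; see also [3], [13]), and we recall the short argument.

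**PROPOSITION 2.4.** *A chain complete space has the minorant property.*

PROOF. Any sublinear $q\le p$ satisfies $q(x)\ge-p(-x)$. A chain of such operators therefore has a pointwise infimum, which is again sublinear. By Zorn's lemma there is a minimal one, $q$. Fix $e$ in $X$. The vectors $q(x+te)-tq(e)$ are non-increasing in $t\ge0$ and are bounded below by $-q(-x)$. Their infimum defines a sublinear operator $q_e\le q$. By minimality $q(-e)=q_e(-e)=-q(e)$. Thus $q$ is odd, and so linear. ∎

The second construction uses the topological completeness of $Y$ instead.

**PROPOSITION 2.5.** *Let $X$ be a separable locally convex space, and let $Y$ be a Fréchet space with a closed normal cone $S$. Let $H:X\to Y$ be a convex relation, lower semi-continuous at zero, such that $h(x)=\inf H(x)$ exists for all $x$ near zero.*

(a) *For each neighbourhood $V$ of zero in $Y$ there are a continuous linear $T:X\to Y$ and $\varepsilon\in V\cap S$ with*

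$$H(x)\ge h(0)+T(x)-\varepsilon\qquad\text{for all }x\in X. \tag{2.8}$$

(b) *If the graph of $H$ is a cone, then $H(x)\ge T(x)$ for all $x$. In particular, every continuous sublinear $p:X\to Y$ has a continuous linear minorant.*

PROOF. (a) We may take $V$ closed and convex, and $X\ne\{0\}$. Let $U$ be an open convex symmetric neighbourhood of zero on which $H$ is non-empty and $h$ exists. Taking infima in the convexity condition for $H$ shows that $h$ is convex on $U$. By (A) and (B), $h$ is continuous at zero. By (C), it is continuous on $U\cap E$ for each finite-dimensional subspace $E$. Choose a convex neighbourhood $U_0$ of zero with $2U_0\subset U$ and

$$2h(z)-h(2z)\in h(0)-V\qquad\text{for }z\in U_0. \tag{2.9}$$

Take linearly independent vectors $e_1,e_2,\dots$ whose span $X_0$ is dense, and let $E_n$ be the span of the first $n$. We shall choose numbers $\delta_n>0$ with $\delta_ne_n\in2^{-n}U_0$. For $t\in[0,1]^n$ put $z(t)=\sum_{k\le n}t_k\delta_ke_k$, a point of $U_0$. Define $c_n\in Y$ and a linear map $T_n:E_n\to Y$ by

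$$c_n=\int_{[0,1]^n}\big[2h(z(t))-h(2z(t))\big]\,dt,$$

$$T_n(e_k)=\frac1{\delta_k}\int_{[0,1]^n}\big[h(z(t)+(1-t_k)\delta_ke_k)-h(z(t)-t_k\delta_ke_k)\big]\,dt.$$

The integrands are continuous and $Y$ is complete, so the integrals exist. By (2.9), $c_n\in h(0)-V$. We claim that

$$H(x)\ge T_n(x)+c_n\qquad\text{for }x\in E_n. \tag{2.10}$$

Let $\varphi$ be a continuous linear functional which is non-negative on $S$. Then $g=\varphi\circ h$ is a convex function on $U\cap E_n$, so it is locally Lipschitz and differentiable almost everywhere. Integrating first in $t_k$ shows that

$$\varphi(T_n(x))=\int_{[0,1]^n}g'(z(t))(x)\,dt \tag{2.11}$$

for $x=e_k$, and hence for all $x$ in $E_n$.

Let $x\in E_n$ and $y\in H(x)$, and let $g$ be differentiable at $z=z(t)$. Convexity of $H$ gives $h(z+s(x-z))\le(1-s)h(z)+sy$ for small $s>0$. Also $g'(z)(z)\le g(2z)-g(z)$. Therefore

$$\varphi(y)\ge g(z)+g'(z)(x-z)\ge g'(z)(x)+2g(z)-g(2z).$$

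Integrating and using (2.11), we get $\varphi(y)\ge\varphi(T_n(x)+c_n)$. As $S$ is closed, (2.10) follows.

Now fix $\delta_1,\dots,\delta_n$ and let $\delta_{n+1}\to0$. Since $h$ is uniformly continuous on compact subsets of $U\cap E_{n+1}$,

$$c_{n+1}\to c_n,\qquad T_{n+1}(e_k)\to T_n(e_k)\quad(k\le n).$$

Choose $\delta_{n+1}$ so that all these distances are less than $2^{-n}$ in a complete metric for $Y$. Then $c_n$ converges to some $c\in h(0)-V$, and $T_n$ converges pointwise on $X_0$ to a linear map $T$. (If $X_0$ is finite-dimensional, take the last $c_n$ and $T_n$.) By (2.10),

$$H(x)\ge T(x)+c\qquad\text{for }x\in X_0. \tag{2.12}$$

Put $\varepsilon=h(0)-c$. Then $\varepsilon\in V$, and (2.12) at $x=0$ gives $\varepsilon\in S$.

To see that $T$ is continuous, note that for $s>0$ and $x\in X_0\cap sU$,

$$-s\big(h(-x/s)-h(0)+\varepsilon\big)\le T(x)\le s\big(h(x/s)-h(0)+\varepsilon\big).$$

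Given a convex symmetric neighbourhood $W$ of zero, fix $s\in(0,1]$ with $s\varepsilon\in\frac12W$. Both bounds then lie in $W$ for $x$ near zero. By normality $T$ is continuous, and so it extends continuously to $X$.

Finally, let $x\in X$, $y\in H(x)$ and $0<s<1$. There is a net $w\to0$ in $U$ with $(1-s)x+sw\in X_0$. Convexity of $H$ and (2.12) give

$$T((1-s)x+sw)+c\le(1-s)y+sh(w).$$

Letting $w\to0$ and then $s\to0$ yields (2.8).

(b) Apply (2.8) to $(mx,my)$, divide by $m$, and let $m\to\infty$. For the last assertion take $H=p+S$. ∎

For continuous sublinear operators into a space $C(\Omega)$, the last assertion is due to Linke, who used Michael's selection theorem (see [8], [10], [11]). Averaging derivatives over a cube spanned by small vectors is the device by which Godefroy and Kalton [5] obtain linear liftings of separable Banach spaces.

## 3. The Converse Theorems and The Lagrange Multiplier Theorem.

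Our main result needs neither a topology nor the Archimedean axiom.

**THEOREM 3.1.** (Lattice Converse) *A vector lattice $Y$ has the minorant property if and only if it is order complete.*

*If $Y$ is a Banach lattice which is not order complete, then some Lipschitz sublinear operator from a space $\ell^1(\Gamma)$ into $Y$ has no affine minorant, continuous or otherwise.*

PROOF. Sufficiency is Kantorovich's theorem, and is contained in Proposition 2.4. Assume the minorant property.

We first show that $Y$ is Archimedean. If it is not, taking positive parts gives $v>0$ and $u$ with $mv\le u$ for all $m$. Let

$$I=\{z\ge v\mid mz\le u\text{ for all }m\ge1\}.$$

We construct a strictly increasing transfinite sequence in $I$. Put $a_0=v$ and $a_{\eta+1}=2a_\eta$. At a limit ordinal $\lambda$, apply Proposition 2.3(a) to $(a_\eta)_{\eta<\lambda}$ and the sequence $b_j=u/(j+1)$. For the resulting $y$, the left side of (2.7) with $m=2$ gives

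$$2y\ge a_0+a_\eta>a_\eta\qquad(\eta<\lambda).$$

The right side with $j=m-1$ gives $my\le2u$ for every $m$. Replacing $m$ by $4m$ shows that $2y\in I$, and we set $a_\lambda=2y$. The construction continues through all ordinals, which is impossible since $I$ is a set.

Thus $Y$ is Archimedean, and by Proposition 2.3(b) every pair of chains has an interpolant. We show that this interpolation property makes a lattice order complete. Let $B$ be non-empty and bounded below, and let $A$ be the set of its lower bounds.

Suppose first that $(b_\xi)_{\xi<\lambda}$ is a non-increasing family of upper bounds of $A$, with $\lambda$ a non-zero limit ordinal. We claim that some $y$ satisfies

$$A\le y\le b_\xi\qquad(\xi<\lambda). \tag{3.1}$$

Enumerate $A$ as $(s_\eta)_{\eta<\tau}$. Put $a_0=s_0$ and $a_{\eta+1}=a_\eta\vee s_\eta$. At a limit $\eta\le\tau$, let $a_\eta$ interpolate $(a_\zeta)_{\zeta<\eta}$ and $(b_\xi)_{\xi<\lambda}$. By induction the $a_\eta$ are non-decreasing and lie below every $b_\xi$. So $y=a_\tau$ satisfies (3.1).

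Now enumerate $B$ as $(t_\xi)_{\xi<\rho}$. Put $b_0=t_0$ and $b_{\xi+1}=b_\xi\wedge t_\xi$, and use (3.1) to define $b_\lambda$ at limits $\lambda\le\rho$. Then $A\le b_\rho\le B$, and so $b_\rho=\inf B$.

It follows that a Banach lattice which is not order complete contains a pair of chains with no interpolant. Propositions 2.3(b) and 2.2(b) then give the last assertion. ∎

Linke [9], [10] constructed examples of sublinear operators without linear minorants. Theorem 3.1 shows that such operators exist for *every* vector lattice to which Kantorovich's theorem does not apply.

For separable range spaces the lattice hypothesis can be removed, and a single domain serves as a test.

**THEOREM 3.2.** (Separable Converse) *Let $Y$ be a separable Banach space with a closed normal cone $S$. The following are equivalent:*

(i) *$Y$ has the minorant property;*

(ii) *every continuous sublinear operator $\ell^1(\omega_1)\to Y$ has a linear minorant;*

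(iii) *every non-increasing sequence in $S$ converges in norm;*

(iv) *$Y$ is chain complete.*

PROOF. Clearly (i) implies (ii), and (iv) implies (i) by Proposition 2.4.

Assume (iii), and view a chain which is bounded below as a decreasing net. This net is Cauchy, since otherwise it would contain a non-increasing sequence which is not Cauchy. As $S$ is closed, its limit is its infimum. This gives (iv).

Assume (ii). We first interpolate any pair of chains $(a_j),(b_j)$ indexed by $\mathbf N$. Choose $\Gamma\subset\mathbf N^{\mathbf N}$ of cardinality $\aleph_1$, and let $P_j=Q_j$ be its partition according to the first $j$ coordinates. Let $T$ be a linear minorant of the operator in Proposition 2.2(b). The points $(\gamma,T(1_{\{\gamma\}}))$ form an uncountable subset of the separable metric space $\mathbf N^{\mathbf N}\times Y$. So there is a convergent sequence of distinct $\gamma_i$ for which $T(1_{\{\gamma_i\}})$ converges, say to $y$.

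Fix $j$ and $m$. For large $i$, the set $G=\{\gamma_{i+1},\dots,\gamma_{i+m}\}$ lies in one cell of $P_j$. Apply (2.3) and (2.4) to $G$ and let $i\to\infty$. We obtain (2.7), and so $y$ is an interpolant.

Suppose that (iii) fails. Taking differences along a subsequence, we find $\delta>0$, a vector $u_0$, and $d_n\in S$ with $\|d_n\|\ge\delta$, such that $\sum_{n\in F}d_n\le u_0$ for every finite $F$. Starting from $N_0=\mathbf N$, we construct infinite sets $N_k\subset\mathbf N$ and vectors $u_k$ with

$$\|u_k\|\le\|u_0\|+k,\qquad 2^k\sum_{n\in F}d_n\le u_k\quad\text{for finite }F\subset N_k. \tag{3.2}$$

Given $N_k$ and $u_k$, use a bijection of $N_k$ with the rationals to find nested sets $A_t\subset N_k$, $t\in\mathbf R$, with $A_t\setminus A_s$ infinite for $s<t$. By (3.2), the sequences

$$2^k\sum_{n\in A_t,\ n<j}d_n,\qquad u_k-2^k\sum_{n\in N_k\setminus A_t,\ n<j}d_n\qquad(j\in\mathbf N)$$

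form a pair of chains. Let $y_t$ interpolate them. By separability, $\|y_t-y_s\|\le1$ for some $s<t$. For finite $F\subset A_t\setminus A_s$, the vector $2^k\sum_{n\in F}d_n$ lies below both $y_t$ and $u_k-y_s$. We may therefore take

$$N_{k+1}=A_t\setminus A_s,\qquad u_{k+1}=u_k+y_t-y_s.$$

Now (3.2) and (1.2) give $2^k\delta\le M(\|u_0\|+k)$ for every $k$, which is absurd. ∎

One cannot discard the lattice and separability hypotheses together.

**EXAMPLE 3.3.** Let $\mathcal U$ be a free ultrafilter on $\mathbf N=\{0,1,\dots\}$, and give

$$Y=\{y\in\ell^\infty\mid 2\lim_{\mathcal U}y_n=y_0+y_1\}$$

the coordinatewise order. Let $p=(p_n):X\to Y$ be sublinear. Choose linear functionals $l_n\le p_n$ for $n\ge2$. They are pointwise bounded, and $l=2\lim_{\mathcal U}l_n\le p_0+p_1$. The scalar sandwich theorem gives $l=l_0+l_1$ with linear $l_0\le p_0$ and $l_1\le p_1$. Then $(l_n)$ maps into $Y$, so $Y$ has the minorant property.

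Let $b^j$ have coordinates $0$ for $2\le n\le j$ and $1$ elsewhere. Both $(1,-1,0,0,\dots)$ and $(-1,1,0,0,\dots)$ are lower bounds in $Y$ of this non-increasing sequence. Its infimum would have to be $(1,1,0,0,\dots)$, which is not in $Y$. Thus $Y$ is not chain complete.

We now return to the program studied in [2]. For relations $F:X\to Y$ and $H:X\to Z$, set

$$K(z)=\bigcup\{F(x)\mid z\in H(x)\},\qquad \mu=\inf K(0). \tag{3.3}$$

**THEOREM 3.4.** (Lagrange Multipliers) *Let $Z$ be a separable locally convex space, and let $Y$ be a Fréchet space with a closed normal cone $S$. Suppose that $\mu$ exists, and that $K$ is convex and lower semi-continuous at zero.*

(a) *Suppose that $\inf K(z)$ exists for all $z$ near zero. Then for each neighbourhood $V$ of zero in $Y$ there are a continuous linear $T:Z\to Y$ and $\varepsilon\in V\cap S$ with*

$$F(x)+TH(x)\ge\mu-\varepsilon\qquad\text{for all }x\in X. \tag{3.4}$$

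(b) *Suppose instead that $\inf\{(y-\mu)/t\mid t>0,\ y\in K(tz)\}$ exists for every $z$. Then (3.4) holds with $\varepsilon=0$ for some continuous linear $T$.*

PROOF. (a) Apply Proposition 2.5(a) to $K$ and change the sign of the resulting operator. Since $F(x)\subset K(z)$ whenever $z\in H(x)$, (3.4) follows.

(b) The positive multiples of the graph of $K-\mu$ form the graph of a convex relation, which is lower semi-continuous at zero by (A). Apply Proposition 2.5(b) to it and conclude as before. ∎

Every lower bound of a Lagrangian $F+TH$ lies below $\mu$, so (a) says that there is no duality gap. The constraint qualifications of [2, Theorem 3.1(b)] still ensure that $K$ is convex and lower semi-continuous at zero. The range may now be any Banach lattice, or the self-adjoint part of any $C^*$-algebra.

REMARK. Neither separability nor the error term can be dropped from (a). Take $X=Z$ and $H(x)=\{x\}$, so that $K=F$.

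If $Y$ is any Banach lattice which is not order complete, let $F$ be the operator of Theorem 3.1. Every perturbed program then attains its infimum and the value function is Lipschitz, yet no Lagrangian is bounded below.

If $Z=\mathbf R$ and $Y$ is the space $c$ of convergent sequences, let $F(z)=(|z-(-1)^n/n|)_{n\ge1}$. An exact multiplier would have $T(1)=((-1)^n)$, which is not in $c$.

## 4. Further formulations.

Theorem 3.1 lengthens the list of statements which are equivalent to order completeness.

**THEOREM 4.1.** (Subgradients) *For an Archimedean vector lattice $Y$ the following are equivalent, where $f$ ranges over all everywhere defined convex operators from vector spaces into $Y$:*

(i) *$Y$ is order complete;*

(ii) *every $f$ has a subgradient at every point;*

(iii) *every $f$ has a subgradient at some point;*

(iv) *every $f$ has an affine minorant.*

PROOF. Under (i), the directional derivative of $f$ at any point exists as an infimum and is sublinear. A linear minorant of it is a subgradient, which gives (ii). The next two implications are immediate. Under (iv) every sublinear operator has an affine minorant, whose linear part is again a minorant, as in Proposition 2.3(b). Theorem 3.1 gives (i). ∎

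We may also fix the domain and let the range vary. Let $C(\Omega)$ denote the Banach lattice of continuous functions on a compact space $\Omega$.

**THEOREM 4.2.** (Separability) *For a Banach space $X$ the following are equivalent:*

(i) *$X$ is separable;*

(ii) *every continuous sublinear operator from $X$ into a Fréchet space with a closed normal cone has a continuous linear minorant;*

(iii) *every continuous sublinear operator from $X$ into a space $C(\Omega)$ has a linear minorant.*

PROOF. By Proposition 2.5 it is enough to show that (iii) implies (i). Let $\Omega$ be the set of sublinear functionals $q\le\|\cdot\|$ on $X$, which is compact under pointwise convergence. The formula $p(x)(q)=q(x)$ defines a Lipschitz sublinear operator $p:X\to C(\Omega)$. Let $T$ be a linear minorant. Then $s_q(x)=T(x)(q)$ defines a continuous linear functional $s_q\le q$.

Suppose that $X$ is not separable. By the Stone–Weierstrass theorem, each member of $C(\Omega)$ depends on the values of $q$ at only countably many points. Starting from two independent vectors and adjoining such points repeatedly, we find a countable set $N\subset X$ such that $T(x)$ depends only on $q|_N$ whenever $x\in N$. Its closed span $E$ is a proper subspace, and

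$$q|_E=q'|_E\ \Rightarrow\ s_q|_E=s_{q'}|_E. \tag{4.1}$$

Choose functionals $\varphi,\psi_1,\psi_2,\psi_3$ of norm at most $\frac12$ such that $\varphi\ne0$ vanishes on $E$ and the restrictions $\psi_i|_E$ are affinely independent. For $0<t\le1$ and each non-empty proper subset $J$ of $\{1,2,3\}$, put

$$q_{J,t}=\max_i\,(t\psi_i+1_J(i)\varphi)\in\Omega.$$

A linear functional below $q_{J,t}$ is a convex combination of these three functionals. The restriction of $q_{J,t}$ to $E$ does not depend on $J$. By (4.1) and affine independence, neither do the weights $w_i(t)$ which represent $s_{q_{J,t}}$.

Fix $z$ with $\varphi(z)=1$. Then

$$T(z)(q_{J,t})=\sum_{i\in J}w_i(t)+t\sum_iw_i(t)\psi_i(z).$$

As $t\to0$, every $q_{J,t}$ tends to $\max(\varphi,0)$. Since $T(z)$ is continuous, $\sum_{i\in J}w_i(t)$ has a limit $L$ which does not depend on $J$. The three singletons give $3L=1$, while $J=\{1,2\}$ gives $2L=L$. This is a contradiction. ∎

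Related examples, with values in cones of lower semi-continuous functions, were obtained by Linke [10] from the converse to Michael's theorem. Our last result is a converse for continuous selections.

**THEOREM 4.3.** (Selections) *A compact space $\Omega$ is extremally disconnected if and only if, for every set $\Gamma$, each relation $\Phi:\Omega\to\mathbf R^\Gamma$ which has non-empty compact convex values and is both upper and lower semi-continuous has a continuous selection.*

PROOF. Regard $\mathbf R^\Gamma$ as the algebraic dual of $\mathbf R^{(\Gamma)}$. Its non-empty compact convex subsets correspond, through their support functions, to the sublinear functionals on $\mathbf R^{(\Gamma)}$. Put

$$p(x)(\omega)=\max\{l(x)\mid l\in\Phi(\omega)\}.$$

Since the values of $\Phi$ are compact, both kinds of semi-continuity can be tested on projections to finitely many coordinates. In finite dimensions, they are together equivalent to pointwise continuity of the support functions. So the relations in question correspond exactly to the sublinear operators $p:\mathbf R^{(\Gamma)}\to C(\Omega)$, and their continuous selections correspond to the linear minorants of $p$.

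Every vector space is isomorphic to some $\mathbf R^{(\Gamma)}$. By Theorem 3.1, the selection property therefore holds exactly when $C(\Omega)$ is order complete. By the Stone–Nakano theorem, this is so exactly when $\Omega$ is extremally disconnected. ∎

The existence of selections on extremally disconnected spaces is contained in Hasumi's theorem [6]. The point here is the converse, which uses only continuous relations with convex values.

## 5. Conclusion.

For vector lattices and unrestricted domains, the order completeness assumed in [2] cannot be weakened, even if all the required infima are given in advance and one asks only for a Lagrangian which is bounded below. With a separable constraint space and a Fréchet range with closed normal cone, the existence of those infima can replace it, as in Theorem 3.4.

We have not characterized the minorant property for arbitrary ordered spaces. In the Archimedean case it implies the interpolation of all pairs of chains, and Example 3.3 shows that it is strictly weaker than chain completeness.
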